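# The adaptivity gap of the stochastic blackjack knapsack problem is between 3.01 and 3.6

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic blackjack knapsack problem, items with deterministic values and independent random sizes are inserted one at a time, and an overflow forfeits all the value collected. The adaptivity gap is the worst-case ratio between the expected values of the best adaptive policy and the best fixed set of items. Levin and Vainer bounded it by 11.66, and the best previous bounds, due to Barak and Talgam-Cohen, place it between 2 and about 8.47.

We first show that the gap exceeds 3.01. We then show that it is at most 3.6 for arbitrary size distributions. When the distributions have finite support and are given explicitly, a set with this guarantee can be computed in polynomial time. Finally, if every item has mean truncated size at most $\varepsilon$, the gap is between $3$ and $3+O(\varepsilon)$. The upper bounds use Samuels' inequality, which was recently proved by Ling.

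*Keywords:* Stochastic knapsack, Adaptivity gap, Samuels' inequality

## 1. Introduction

The knapsack problem asks for a most valuable set of items whose total size is at most one. In its stochastic versions the size of an item becomes known only when the item is inserted, so the model must specify what an overflow costs. We study the version in which it costs everything.

**Definition 1.** An instance of the Blackjack Knapsack Problem (BKP) [6] consists of $n$ items. Item $i$ has a value $v_i\ge0$ and a random size $S_i\ge 0$. The sizes are independent and their distributions are known. A policy inserts items one by one and may stop at any time. It earns the total value of the inserted items if their total size is at most 1, and earns nothing otherwise.

An *adaptive* policy may base its decisions on the sizes seen so far. A *non-adaptive* policy is a set of items fixed in advance. We write $ADAPT$ and $NA$ for the suprema of the expected earnings over the two classes. The *adaptivity gap* is the supremum of $ADAPT/NA$ over all instances. It measures how much can be lost by replacing a decision tree with a single set.

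**Notation.** For a set $A$ of items and any item parameter $z_i$, let $z(A)=\sum_{i\in A}z_i$. The expected value of the policy $A$ is $val(A)=v(A)P(S(A)\le1)$. Items that never fit are discarded. Let $\varphi(m)=-\ln(1-m)$, with $\varphi(1)=\infty$, and put
$$q_i=P(S_i\le1),\quad m_i=E(S_i\mid S_i\le1),\quad k_i=-\ln q_i,\quad \ell_i=\varphi(m_i),\quad h_i=k_i+\ell_i .$$
The mean truncated size $\mu_i=E(\min\{S_i,1\})$ satisfies $e^{-h_i}=1-\mu_i=E((1-S_i)^+)$. Suppose that $x\in[0,1]$, $q=P(S_i\le x)>0$ and $m=E(S_i\mid S_i\le x)$. Then $E((1-S_i)^+)\ge q(1-m)$, that is,
$$h_i\le \ln(1/q)+\varphi(m).\tag{1}$$

Throughout, $T$ is an exponential random variable with mean 1. For $r>0$ define $f_r(y)=re^{y/r-1}$ if $y\le r$, and $f_r(y)=y$ if $y\ge r$. Splitting the integral at $T=1-c/r$ gives
$$E f_r(c+rT)=(3r-c)\,e^{c/r-1}\qquad(0\le c\le r).\tag{2}$$

**Related work.** Dean, Goemans and Vondrák [3] introduced the adaptivity gap for the model in which only the overflowing item is lost. Their results on fixed sets also give a bound of 9.5 for BKP. Levin and Vainer [6] studied BKP directly. They proved that the gap is $3/2$ for two items, at most 11.66 in general, and at most 8 for Bernoulli sizes. Fu, Li and Xu [4] gave an adaptive $(8+\varepsilon)$-approximation.

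Barak and Talgam-Cohen [2], who call the problem Risky-SK, showed that the gap is between 2 and about 8.47. Their non-adaptive policy for items with $\mu_i\le\varepsilon$ has ratio $8+O(\varepsilon)$. For general instances they also obtained an approximation ratio close to $2e+1\approx6.44$, using limited adaptivity.

We use the following inequality. It was conjectured by Samuels [10] and proved by Ling [8, Theorem 1.1]. Han and Nie [5] gave a second proof.

**Theorem 2.** *Let $Y_1,\dots,Y_N$ be independent non-negative random variables with means $a_1\le\dots\le a_N$, where $\sum_i a_i<1$. Let $D_i=1-\sum_{j<i}a_j$. Then*
$$P\Big(\sum_i Y_i<1\Big)\ge\min_{1\le i\le N}\ \prod_{j\ge i}\Big(1-\frac{a_j}{D_i}\Big).$$

**Our results.** In Section 2 we show that the adaptivity gap exceeds 3.01. Sections 3 and 4 prove our main result, an upper bound of 3.6 (Theorem 12). For explicitly given finite distributions the proof yields a polynomial-time algorithm, which also improves the ratio 6.44 while using no adaptivity. In Section 5 we show that the gap tends to exactly 3 as $\max_i\mu_i$ tends to 0, so large items strictly increase the gap. The exact value for general instances remains open.

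As in [2,3], our policy is a single item or a prefix of a greedy order. The improvement comes from two steps in the analysis. First, we replace the linear martingale bound of [3] by a potential that accounts for the value lost in an overflow. Second, we apply Theorem 2 to a random mixture of two consecutive prefixes, which removes most of the loss caused by large items.

## 2. A lower bound on the adaptivity gap

Slightly perturbed Bernoulli sizes were used for lower bounds in [2]. A sequence of items that is inserted until the first large size appears was used for a related model in [1]. Our instance starts from these ideas and adds closing items and one special item.

Let $L$ and $n_0$ be positive integers, and put $\varepsilon=1/(4n_0)$, $N=n_0+2+L/\varepsilon$ and $\beta=1/e$. Let $b_i=\gamma4^i$ for $1\le i\le N$, where $\gamma>0$ is so small that $b_N<1/10$. Note that $\sum_{j<i}b_j<b_i/3$. Put $\delta=b_{n_0+1}$ and $\kappa=b_{n_0+2}$.

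Every item of value $v$ takes its *high* size with probability $1-e^{-v}$. The items are as follows.

- *Early items* $i=1,\dots,n_0$ have value $\varepsilon$ and high size $1-\kappa-b_i$. With probability $e^{-7\varepsilon}$ the size is $b_i$ (*low*). With the remaining probability $e^{-\varepsilon}-e^{-7\varepsilon}$ it is $\delta-b_i$ (*medium*).
- *Late items* $i=n_0+3,\dots,N$ have value $\varepsilon$ and high size $1-\kappa-b_i$. Otherwise the size is $b_i$.
- The *special item* has value $\beta$ and high size $1-\delta$. Otherwise its size is $2\kappa$.
- For each $y<1$ of the form $j\varepsilon$ or $j\varepsilon+\beta$, with $j$ a positive integer, there is a *closing item* of value $1-y$ and high size 2. Otherwise its size is $\kappa$.

We call the early and late items *numbered*. The size of numbered item $i$ is always at least $b_i$.

**Lemma 3.** *In this instance $NA\le e^{6\varepsilon-1}$.*

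**Proof.** Consider a set $A$. If it contains only early items, then $val(A)\le1/4<1/e$.

Suppose that $A$ contains a late item or a closing item. Then a high special item or a high closing item causes an overflow. Suppose that a numbered item $i\in A$ is high, and that the last numbered item of $A$ is $j>i$. If $A$ contains a closing item, the items other than $i$ occupy at least $\kappa+b_j$. Otherwise $j$ is late, and they occupy at least $b_j\ge4\max\{\kappa,b_i\}$. Both amounts exceed $\kappa+b_i$, so there is an overflow. Thus, when $A$ fits, only its last numbered item can be high. Hence $val(A)\le v(A)e^{\varepsilon-v(A)}\le e^{\varepsilon-1}$.

In the remaining case $A$ consists of the special item and early items of total value $t\le1/4$. If $A$ fits, no early item is high, because $2\kappa>\kappa+b_i$. If in addition the special item is high, then only the last early item of $A$ can be medium, because $\delta-b_i+b_j>\delta$ for $j>i$. Therefore $val(A)\le e^{6\varepsilon-1}F(t)$, where
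$$F(t)=(\beta+t)e^{1-t}\big(e^{-\beta}+(1-e^{-\beta})e^{-6t}\big).$$
On $[0,1/4]$ we have
$$e^{t-1}F''(t)=(1-e^{-\beta})(49(\beta+t)-14)e^{-6t}-e^{-\beta}(2-\beta-t)\ge0.3(4+49t)e^{-6t}-0.7(1.64-t).$$
The last expression is concave on $[0,1/4]$ and positive at both endpoints. So $F$ is convex there. Since $F(0)=1$ and $F(1/4)<0.996$, we get $F(t)\le1$. ∎

**Theorem 4.** *The adaptivity gap of BKP is larger than 3.01.*

**Proof.** Consider the following policy.

1. Insert the early items in order, until one is not low or none remains.
2. If no item was high and the collected value is at least $0.15$, insert the special item. Stop if it is high.
3. If no item was high so far, insert the late items in order, until one is high or none remains.
4. If a numbered item was high and the collected value is $y<1$, insert the closing item of value $1-y$. Stop.

The occupied space is less than $\delta$ just before the special item is inserted. Just before numbered item $i$ it is at most $2\sum_{j<i}b_j<b_i$. So Steps 1–3 never overflow, and a high numbered item leaves room at least $\kappa$. If this happens at collected value $y$, the policy earns $f_1(y)$ in expectation.

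We may generate the sizes of the inserted numbered items by two independent exponential clocks that run along their accumulated value. The first, of rate 1, marks the first high item. The second, of rate 6, marks an early item as medium unless it is high. Let $Y$ be the minimum of $1/4$ and the time of the second clock. Now let $\varepsilon\to0$ and then $L\to\infty$, counting the earnings as zero if the late items run out. By bounded and then monotone convergence, the limit of the expected earnings can be computed from the clocks.

By (2), running numbered items from collected value $y\le1$ is worth $W(y)=(3-y)e^{y-1}$. Without Step 2 the policy would earn $W(0)=3/e$. Given $Y$, Step 1 ends without a high item with probability $e^{-Y}$. In that event, inserting the special item changes the expected earnings by
$$(1-e^{-\beta})(Y+\beta)+e^{-\beta}W(Y+\beta)-W(Y)=(1-e^{-\beta})(Y+\beta)-\beta e^{Y-1}.$$
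The limit is therefore $\frac1e\big(3+E(g(Y)\mathbf 1_{Y\ge0.15})\big)$, where
$$g(y)=(1-e^{-\beta})(y+\beta)e^{1-y}-\beta .$$
The function $g$ is concave on $[0.15,0.25]$, with $g(0.15)>0.005$ and $g(0.25)>0.034$. Hence $g(y)\ge0.005+0.29(y-0.15)$ on this interval, and
$$E(g(Y)\mathbf 1_{Y\ge0.15})\ge0.005\,e^{-0.9}+\frac{0.29}{6}\big(e^{-0.9}-e^{-1.5}\big)>0.0108 .$$
The theorem follows from Lemma 3. ∎

## 3. Bounding the value of an adaptive policy

Fix parameters with $0<\lambda\le\min\{r,\rho\}$, and write $f=f_r$. This function is increasing and convex, and $f(y)\ge y$. Also $(\ln f)'(y)=1/\max\{r,y\}$, so $f$ is log-concave and
$$f(y+rk)\le e^kf(y)\qquad(k\ge0).\tag{3}$$
If $r\ln2\ge2$, then in addition
$$f(y+b)\le b\,f(y)\qquad(y\ge0,\ b\ge2).\tag{4}$$
Indeed, log-concavity gives $f(y+b)/f(y)\le f(b)/f(0)$. Since $f(b)/b$ is non-increasing, $f(b)/b\le f(2)/2=f(0)e^{2/r}/2\le f(0)$.

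Let $Z=\rho+\lambda(T-1)$, which is non-negative. The potential of a state with value $y\ge0$ and remaining capacity $x\in[0,1]$ is
$$\Psi(y,x)=Ef(y+xZ).$$

**Lemma 5.** *Let $X$ be a random variable with values in $[0,x]$ and mean $m$, and let $u=\min\{\rho m,\lambda\varphi(m)\}$. Then $E\Psi(y+u,x-X)\le\Psi(y,x)$.*

**Proof.** We may assume $x>0$. Put $\theta=m/x$ and $u'=u/x$. Then $u'\le\rho\theta$. Since $\varphi$ is convex and $\varphi(0)=0$, we also have $u'\le\lambda\varphi(\theta)$. The potential is convex in its second argument, so
$$E\Psi(y+u,x-X)\le(1-\theta)\Psi(y+u,x)+\theta\,\Psi(y+u,0)=Ef(y+xZ').$$
Here $Z'=u'+\xi Z$, where $\xi$ is an independent Bernoulli variable with mean $1-\theta$. As $f$ is increasing and convex, it suffices to show that $E(Z'-z)^+\le g(z)$ for all real $z$, where $g(z)=E(Z-z)^+$.

If $z\le u'$, then $E(Z'-z)^+=u'+(1-\theta)\rho-z\le\rho-z\le g(z)$.

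Let $z>u'$. If $\theta=1$ then $E(Z'-z)^+=0$, so assume $\theta<1$. We have $g(s)=\rho-s$ for $s\le\rho-\lambda$, and $g(s)=\lambda e^{-(s-\rho+\lambda)/\lambda}$ otherwise. Thus $-g'/g\le1/\lambda$ everywhere, and
$$E(Z'-z)^+=(1-\theta)g(z-u')\le(1-\theta)e^{u'/\lambda}g(z)\le g(z).\qquad∎$$

**Lemma 6.** *Let $w_1,\dots,w_n\ge0$ and $w=\sum_i w_i$. Suppose that every item $i$ satisfies one of the following conditions.*

*(a) $q_i\le1/2$, $v_iq_i\le1$, and $r\ln2\ge2$.*

*(b) For every $x\in[0,1]$ with $q=P(S_i\le x)>0$, writing $m=E(S_i\mid S_i\le x)$,*
$$v_i-w_i\le r\ln(1/q)+\min\{\rho m,\lambda\varphi(m)\}.$$

*Then $ADAPT\le Ef_r(w+\rho+\lambda(T-1))$.*

**Proof.** Run any adaptive policy. Let $x$ be the remaining capacity. Let $y$ be the collected value plus the sum of $w_i$ over the items not yet inserted. The potential is $\Psi(y,x)$ until an overflow occurs, and 0 afterwards. Inserting item $i$ changes $y$ by $v_i-w_i$.

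In case (a), the expected potential after the insertion is at most $q_i\Psi(y+1/q_i,x)$. By (4) this is at most $\Psi(y,x)$.

In case (b), let $X$ be $S_i$ conditioned on $S_i\le x$, and let $u$ be as in Lemma 5. By (3) and that lemma, the expected potential after the insertion is at most
$$q\,E\Psi\big(y+r\ln(1/q)+u,\,x-X\big)\le E\Psi(y+u,x-X)\le\Psi(y,x).$$
If $q=0$, the new potential is 0.

So the potential is a supermartingale, and there are at most $n$ steps. When the policy stops without an overflow, it earns at most $y\le f(y)\le\Psi(y,x)$. Its expected earnings are thus at most the initial potential $\Psi(w,1)$. ∎

## 4. A non-adaptive policy for general instances

### 4.1. The probability that a set fits

We need a condition under which the minimum in Theorem 2 is attained at $i=1$. Paulin [9] estimated the same products in order to derive Feige's conjecture from that of Samuels.

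**Lemma 7.** *Let $X,X_1,\dots,X_s$ be independent non-negative random variables with means $x,m_1,\dots,m_s$. Let $b<1$ be the largest of these $s+1$ means, and let $M=\sum_i m_i$. If*
$$\frac{M}{1-b}+\frac{x}{1-x}\le1,\tag{5}$$
*then $P(X+\sum_iX_i\le1)\ge(1-x)\prod_i(1-m_i)$.*

**Proof.** By (5), $\delta=1-M-x$ is positive. Sort all the means as $a_1\le\dots\le a_{s+1}$, and let $Q_i$ be the $i$-th product in Theorem 2. It suffices to show that $Q_{i+1}\ge Q_i$ for $i\le s$.

Write $D=D_i$, $a=a_i$ and $\sigma=\sum_{j>i}a_j/(D-a_j)$. Then
$$\frac{Q_{i+1}}{Q_i}=\frac{D}{D-a}\prod_{j>i}\Big(1-\frac{a\,a_j}{(D-a)(D-a_j)}\Big)\ge\frac{D}{D-a}\Big(1-\frac{a\sigma}{D-a}\Big).$$
This is at least 1 if $a/D+\sigma\le1$.

The numerators in $a/D+\sigma$ add up to $D-\delta$, and every denominator is at least $D-b>0$. Moreover, either one of the terms is $x/(D-x)$, or $a\ge x$. In both cases an amount $x$ of the numerators is divided by at least $D-x$. Hence
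$$\frac aD+\sigma\le\frac{D-\delta-x}{D-b}+\frac{x}{D-x}=1-\frac{1-b-M}{D-b}+\frac{x}{D-x}.$$
By (5) and $x\le b<D\le1$, we have $1-b-M\ge x\frac{1-b}{1-x}\ge x\frac{D-b}{D-x}$. So the right-hand side is at most 1. ∎

### 4.2. Three auxiliary inequalities

For the rest of Section 4 we set $r=2.89$. Note that $r\ln2>2$. For $\lambda\in[r-1,r]$ put
$$p=1-e^{-1/\lambda}<\tfrac12,\qquad \rho=1/p .$$
Since $\rho=\frac12+\frac12\coth\frac1{2\lambda}$ and $\frac1z\le\coth z\le\frac1z+\frac z3$ for $z>0$,
$$\lambda+\tfrac12\le\rho\le\lambda+\tfrac12+\tfrac1{12\lambda}.\tag{6}$$

The function $\Lambda(t)=(r-e^t)/(1-t)$ is strictly increasing on $[0,1)$, because $e^t(2-t)\le e<r$. Also $\Lambda(0)=r-1$ and $\Lambda(\ln2)>2.9$. Thus $\tau=\tau(\lambda)=\Lambda^{-1}(\lambda)$ is continuous and increasing in $\lambda$, with $\tau(r-1)=0$ and $\tau<\ln2$. It satisfies
$$r-\lambda+\lambda\tau=e^\tau,\qquad e^\tau<2,\qquad e^\tau+1\le\rho.\tag{7}$$
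For the last inequality, by (6) it suffices that $\Lambda(t)\ge e^t+\frac12$ on $[0,\ln 2]$. This is equivalent to $e^t(2-t)+(1-t)/2\le r$. The left side is increasing on $[0,\ln2]$ and is below $2.77$ at $\ln2$.

Let $\Delta$ be the triangle $\{(k,\ell): k,\ell\ge0,\ k/\ln2+\lambda\ell\le1\}$. The first inequality describes the effect of adding one item to a set.

**Lemma 8.** *Let $0<V\le e^\tau$ and $a=\rho/(V+1)$. Then $a\ge1$, and for every $(k,\ell)\in\Delta$,*
$$(V+rk+\lambda\ell)\,e^{-k}\,\big(1-a(1-e^{-\ell})\big)\ge V .$$

**Proof.** By (7), $a\ge1$. The last factor is positive, since $a(1-e^{-\ell})\le ap=1/(V+1)$. The second derivative of its logarithm is $a(1-a)e^{-\ell}/(1-a+ae^{-\ell})^2\le0$. So the left side is log-concave on $\Delta$, and it suffices to check the vertices. At $(0,0)$ and $(0,1/\lambda)$ equality holds. At $(\ln2,0)$ the left side is $(V+r\ln2)/2\ge V$. ∎

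Next, for $0\le t\le0.7$ define
$$\omega(t)=\begin{cases}\dfrac{1-t}{1+t}, & t\le0.44,\\[2mm] \min\Big\{\dfrac{7-8t}{9},\ 1.108-1.5t\Big\}, & t>0.44,\end{cases}\qquad\quad \bar x(t)=\frac{\omega(t)}{1+\omega(t)}.$$
The line $(7-8t)/9$ is tangent to the convex function $(1-t)/(1+t)$ at $t=1/2$. Therefore
$$0<\omega(t)\le\frac{1-t}{1+t},\qquad \bar x(t)\le\frac{1-t}{2}.\tag{8}$$

From now on $X_i$ denotes $S_i$ conditioned on $S_i\le1$, and these variables are independent. The second inequality says that Lemma 7 still applies after a variable of mean at most $\bar x(t)$ is added.

**Lemma 9.** *Let $A$ be a set of items with $t=h(A)\le\tau$ and $m_i\le p$ for all $i\in A$. Let $X\ge0$ be independent of $(X_i)_{i\in A}$, with mean $x\le\bar x(t)$. Then*
$$P\Big(X+\sum_{i\in A}X_i\le1\Big)\ge(1-x)e^{-\ell(A)}.$$

**Proof.** We verify (5) with $M=m(A)\le t$. If $b=x$, then (5) reads $M+2x\le1$, which follows from (8).

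Otherwise $b=m_i$ for some $i\in A$. Then $t-M\ge\ell(A)-m(A)\ge\varphi(b)-b$, and so
$$\frac{M}{1-b}\le\psi(b),\qquad\text{where}\quad\psi(b)=\frac{t+b-\varphi(b)}{1-b},\quad \psi'(b)=\frac{t-\varphi(b)}{(1-b)^2}.$$
As $x/(1-x)\le\omega(t)$, it suffices to show that $\psi(b)+\omega(t)\le1$.

Let $t\le1/2$. The maximum of $\psi$ is $e^t-1$. The convex function $e^t-1+\frac{1-t}{1+t}$ is at most 1 at $t=0$ and at $t=1/2$, so (8) gives the claim.

Let $t>1/2$. Then $\lambda=\Lambda(\tau)>\Lambda(1/2)>2.48$, and so $b\le p<1/3$. Since $\varphi(1/3)<t$, we get $\psi(b)\le\psi(1/3)\le1.5t-0.108\le1-\omega(t)$. ∎

The third inequality says that $\bar x(t)$ is large enough for our purpose.

**Lemma 10.** *Let $0\le t\le\tau$, $V=r-\lambda+\lambda t$, $a=\rho/(V+1)$ and $x=\bar x(t)$. Then $(1-x)Ve^{-t}\ge1-ax$.*

**Proof.** Divide by $1-x$ and use (6). It then suffices to prove that
$$\Gamma=Ve^{-t}-1+\omega(t)\Big(\frac{\lambda+1/2}{V+1}-1\Big)$$
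is non-negative. We prove this for all $t\in[0,0.7]$ and $\lambda\in[r-1,r]$. Put $R=V+1$, $C=r+1+(1-t)/2$ and $\alpha=(1+t)e^{-t}$. Since $(\lambda+\frac12)(1-t)=C-R$,
$$\Gamma=(R-1)e^{-t}-1+\frac{\omega(t)}{1-t}\Big(\frac CR-1\Big)-\omega(t).$$

Suppose first that $t\le0.44$. Then $0.927\le\alpha\le1$ and $C\ge4.17$, so
$$(1+t)\Gamma=\alpha R+\frac CR-\alpha-3\ge2\sqrt{\alpha C}-\alpha-3\ge2\sqrt{0.927\cdot4.17}-3.927>0 .$$

Now let $t>0.44$. Then $\alpha>0.84$, $C<4.17$ and $R\ge1+rt>2.27$. By (8), $(1+t)\,\partial\Gamma/\partial R\ge\alpha-C/R^2>0$. So for fixed $t$ the minimum of $\Gamma$ is at $R=1+rt$, that is, at $\lambda=r$.

The two lines in the definition of $\omega$ cross between $0.54$ and $0.55$. With $\lambda=r$ and a line $c_0-c_1t$ in place of $\omega(t)$, put $K=(r+\frac12)(rc_0+c_1)$. Then
$$\Gamma(t)=rte^{-t}-1+(c_0-c_1t)\Big(\frac{r+1/2}{1+rt}-1\Big),$$
$$\Gamma'(t)=r(1-t)e^{-t}+c_1-\frac{K}{(1+rt)^2},\qquad \Gamma''(t)=\frac{2rK}{(1+rt)^3}-r(2-t)e^{-t}.$$
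On an interval, we bound $\Gamma''$ from below by evaluating its first term at the right endpoint and its second term at the left endpoint. This gives the following table.

| $(c_0,c_1)$ | interval | lower bound on $\Gamma''$ | $t_0$ | $\Gamma(t_0)$ | $\lvert\Gamma'(t_0)\rvert$ |
|---|---|---|---|---|---|
| $(7/9,\ 8/9)$ | $[0.44,0.55]$ | $3.53-2.91$ | $0.5$ | $>0.0052$ | $<0.014$ |
| $(1.108,\ 1.5)$ | $[0.54,0.70]$ | $3.33-2.46$ | $0.6$ | $>0.0015$ | $<0.003$ |

In both rows $\Gamma''\ge1/2$. By Taylor's theorem, $\Gamma(t)\ge\Gamma(t_0)-\Gamma'(t_0)^2>0$ on the whole interval. ∎

### 4.3. The policy and its analysis

The policy is defined from a scale $G>0$, which is a guess of the value that can be attained. We divide all values by $G$ and proceed as follows.

1. For every item put $u_i=v_i-rk_i$.
2. List the items with $q_i>1/2$ and $u_i>0$ in non-increasing order of $d_i=u_i/\ell_i\in[0,\infty]$.
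3. The *candidates* at scale $G$ are the prefixes of this list and all single items of the instance.

Let $w(\lambda)=\sum_i(u_i-\lambda\ell_i)^+$, where the sum is over the list. The next lemma is stated for the scaled values.

**Lemma 11.** *If $val(A)<1$ for every candidate $A$, then $w(\lambda)\le r-\lambda$ for some $\lambda\in[r-1,r]$.*

**Proof.** A listed item has $v_i<e^{k_i}$ and $k_i<\ln2$. By convexity $e^{k_i}\le1+k_i/\ln2$. As $r>2/\ln2$,
$$u_i\le1-k_i/\ln2 .\tag{9}$$
Consequently, every listed item with $d_i\ge\lambda$ has $(k_i,\ell_i)\in\Delta$ and $m_i\le p$.

Let $H(\lambda)$ be the sum of $h_i$ over the listed items with $d_i\ge\lambda$. This step function is non-increasing and left-continuous, and $H(r-1)\ge0=\tau(r-1)$. Hence there is a largest $\lambda\in[r-1,r]$ with $H(\lambda)\ge\tau(\lambda)$. Fix this $\lambda$, and suppose for a contradiction that $w(\lambda)>r-\lambda$.

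Let $A$ be the longest prefix that has $h(A)\le\tau$ and contains only items with $d_i\ge\lambda$. We claim that $u(A)-\lambda\ell(A)\ge r-\lambda$. This is clear if $\lambda=r$. If $\lambda<r$, then $H(\lambda')<\tau(\lambda')$ for all $\lambda'\in(\lambda,r]$. Letting $\lambda'$ decrease to $\lambda$ shows that $A$ contains every listed item with $d_i>\lambda$. Thus $u(A)-\lambda\ell(A)=w(\lambda)$, which proves the claim. With $t=h(A)$, it follows that
$$v(A)=u(A)+rk(A)\ge V,\qquad\text{where } V=r-\lambda+\lambda t.$$

For a set $B$ let $\pi(B)=P(\sum_{i\in B}X_i\le1)$, so that $val(B)=v(B)e^{-k(B)}\pi(B)$. If $t=\tau$, then Lemma 9 with $X=0$ and (7) give $val(A)\ge Ve^{-\tau}=1$, a contradiction.

So $t<\tau\le H(\lambda)$. The list therefore has a next item $j$, with $d_j\ge\lambda$ and $t+h_j>\tau$. The prefix $B=A\cup\{j\}$ satisfies
$$v(B)\ge V+rk_j+\lambda\ell_j .$$
Put $x=\bar x(t)$. We distinguish two cases.

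*Case 1: $m_j\le x$.* Lemma 9 with $X=X_j$ gives $val(B)\ge v(B)e^{-t-h_j}$. Let $\sigma=(\tau-t)/h_j\in(0,1)$ and $(k,\ell)=(1-\sigma)(k_j,\ell_j)\in\Delta$. Then $t+h_j=\tau+k+\ell$, and $\sigma(rk_j+\lambda\ell_j)\ge\lambda(\tau-t)=e^\tau-V$. Hence
$$val(B)\ge e^{-\tau}\,(e^\tau+rk+\lambda\ell)\,e^{-k}e^{-\ell}.$$
Apply Lemma 8 with $e^\tau$ in place of $V$. Since $e^{-\ell}\ge1-a(1-e^{-\ell})$ for $a\ge1$, it gives $val(B)\ge1$, a contradiction.

*Case 2: $m_j>x$.* As $m_j\le p<1/2=\bar x(0)$, we have $t>0$ and so $V>0$. Let $\theta=x/m_j$. Using an independent coin, let $X$ equal $X_j$ with probability $\theta$ and 0 otherwise. The mean of $X$ is $x$, so Lemma 9 gives
$$(1-\theta)\pi(A)+\theta\,\pi(B)\ge(1-x)e^{-\ell(A)}.\tag{10}$$
On the other hand, $val(A)<1$ and $val(B)<1$. With $a=\rho/(V+1)$, these bounds and Lemma 8 give
$$\pi(A)<\frac{e^{k(A)}}{V},\qquad \pi(B)<\frac{e^{k(A)+k_j}}{V+rk_j+\lambda\ell_j}\le\frac{e^{k(A)}}{V}\,(1-am_j).$$
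Substituting into (10) yields $(1-x)Ve^{-t}<1-\theta am_j=1-ax$. This contradicts Lemma 10. ∎

**Theorem 12.** *Every instance of BKP satisfies $ADAPT\le3.597\cdot NA$. Moreover, if the values are rational and each size distribution is given as a finite list of rational sizes and probabilities, then a set $A$ with $ADAPT\le3.6\cdot val(A)$ can be computed in deterministic polynomial time.*

**Proof.** We prove the following claim: if every candidate at scale $G$ has expected value less than $G$, then $ADAPT\le3.597\,G$. The first assertion follows by letting $G$ decrease to $NA$.

Scale so that $G=1$, and take $\lambda$ from Lemma 11. Put $w_i=(u_i-\lambda\ell_i)^+$ for listed items, and $w_i=0$ for all others. We check the conditions of Lemma 6. Items with $q_i\le1/2$ satisfy (a). Items with $u_i\le0$ satisfy (b), because $q\le q_i$.

For a listed item, let $x,q,m$ be as in (b). Inequality (1) says that $\ell_i\le\ln(q_i/q)+\varphi(m)$. Together with (9) and $\lambda\le r$, this gives
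$$v_i-w_i\le rk_i+\min\{1,\lambda\ell_i\}\le r\ln(1/q)+\min\{1,\lambda\varphi(m)\}.$$
The last minimum is at most $m/p=\rho m$. This is clear for $m\ge p$. For $m\le p$ it follows from the convexity of $\varphi$ and $\lambda\varphi(p)=1$. So (b) holds.

By Lemma 6, Lemma 11 and (6),
$$ADAPT\le J(\lambda),\qquad\text{where } J(\lambda)=Ef_r\Big(r+\frac12+\frac1{12\lambda}+\lambda(T-1)\Big).$$
The function $J$ is convex, because $f_r$ is increasing and convex and its argument is convex in $\lambda$. It remains to bound $J$ at the endpoints of $[r-1,r]$. By (2) with $c=\frac12+\frac1{12r}$,
$$J(r)=(3r-c)e^{c/r-1}=3.5963\ldots$$
At the other endpoint, $J(r-1)\le Ef_r(1.545+1.89\,T)$. The function $f_r(y)-y$ is non-increasing, vanishes for $y\ge r$, and is below $0.27$ at $y=1.545$. Also $P(1.545+1.89\,T<r)<0.51$. So $J(r-1)\le3.435+0.27\cdot0.51<3.58$, and the claim is proved.

We turn to the algorithm. Fix a small rational $\eta>0$, and let $g=\max_iv_iq_i$, which we may assume is positive. Every set has expected value at most $\sum_iv_iq_i\le ng$. Generate the candidates at all scales $G=g(1+\eta)^j\le3ng$, for $j=0,1,\dots$ If the best of them has expected value $g^*$, then $g\le g^*\le ng$. Hence one of the scales satisfies $(1+\eta)g^*<G\le(1+\eta)^2g^*$.

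The logarithms $k_i$ and $\ell_i$ need only be computed up to a factor $1+\eta$. Indeed, the list obtained from such approximations is the exact list of an instance whose values differ from the true ones by factors of at most $1+\eta$. Applying the claim to that instance gives $ADAPT\le3.597(1+\eta)^3g^*$.

Finally, for explicitly given independent integer-valued random variables, the probability that their sum is at most a given threshold can be approximated within a factor $1\pm\eta$ in deterministic polynomial time, as shown by Li and Shi [7]. After clearing denominators, we use this to estimate the values of the $O(n\log (2n)/\eta)$ candidates, and return the one with the largest estimate. The ratio is $3.597(1+O(\eta))$, which is below $3.6$ for a sufficiently small constant $\eta$. ∎

## 5. Instances with small items

When all items are small, the same tools determine the limit of the gap.

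**Theorem 13.** *Let $0<\varepsilon<1/3$. Over the instances with $\mu_i\le\varepsilon$ for all $i$, the adaptivity gap is at least $3$ and at most $3/((1-\varepsilon)(1-3\varepsilon))$.*

**Proof.** For the upper bound, note that $h_i\le2\varepsilon$, and that $E(S_i\mid S_i\le x)\le\mu_i\le\varepsilon$ for $x\le1$. Let
$$\Phi=\max\Big\{\sum_iv_iz_i:\ \sum_ih_iz_i\le1,\ 0\le z_i\le1\Big\}.$$
Sort the items by non-increasing $v_i/h_i$, and let $A$ be the longest prefix with $h(A)\le1-\varepsilon$. Either $A$ contains all items or $h(A)\ge1-3\varepsilon$. In both cases $v(A)\ge(1-3\varepsilon)\Phi$. Lemma 7 applies to $(X_i)_{i\in A}$ with $X=0$. So $A$ fits with probability at least $e^{-h(A)}$, and $NA\ge(1-3\varepsilon)\Phi/e$.

By linear programming duality, $\Phi=\lambda+\sum_iw_i$ for some $\lambda\ge0$, where $w_i=(v_i-\lambda h_i)^+$. If $\lambda=0$, then $ADAPT\le\sum_iv_i=\Phi$ and we are done. Otherwise put $\rho=\lambda/(1-\varepsilon)$ and $r=\Phi/(1-\varepsilon)$. For $m\le\varepsilon$ we have $\lambda\varphi(m)\le\rho m$. Hence by (1) every item satisfies condition (b) of Lemma 6, and
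$$ADAPT\le Ef_r\big(r+\lambda(T-1)\big)\le Ef_r(rT)=\frac{3\Phi}{e(1-\varepsilon)}.$$
The middle inequality holds because $s\mapsto Ef_r(r+s(T-1))$ is convex and, by Jensen's inequality, minimized at $s=0$. This proves the upper bound.

For the lower bound, take the instance of Section 2 with a parameter $\varepsilon'$ in place of $\varepsilon$, and keep only its late items. Add $1/\varepsilon'$ items of value $\varepsilon'$, each of size 0 with probability $e^{-\varepsilon'}$ and of high size 2 otherwise. All mean truncated sizes are at most $\varepsilon'+b_N$, which is below $\varepsilon$ for small $\varepsilon'$ and $\gamma$.

As in Lemma 3, when a set fits, only its last late item can be high. So $NA\le e^{\varepsilon'-1}$. An adaptive policy inserts late items in order until one is high. If the collected value $y$ is then less than 1, it inserts $(1-y)/\varepsilon'$ of the new items. Given $y$, it earns $f_1(y)$ in expectation. As $\varepsilon'\to0$ and $L\to\infty$, its expected earnings tend to $Ef_1(T)=3/e$. ∎
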